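# A short proof of the limiting distribution after selection by Akaike's information criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning on a selected model changes the limiting distribution of its maximum likelihood estimator. Charkhi & Claeskens (2018) identified this distribution for Akaike's information criterion. We derive it from one inequality, obtained by evaluating the penalized likelihood at two points, which controls the selected model and its estimator together. For regular likelihoods of fixed dimension and any candidate set containing a correct model, this proves their pointwise theorem under their assumptions, with misprints corrected and matrix square roots specified. Their uniform statement for misspecified models is false as printed, as we show by examples. The same inequality proves it under added conditions of uniform regularity and nondegeneracy.

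**Key words:** Akaike information criterion; conditional distribution; misspecification; post-selection inference; quadratic approximation.

## 1 Introduction

A model chosen by Akaike's criterion (Akaike, 1973) and the estimator in that model depend on the same data. The main theorem of Charkhi & Claeskens (2018), abbreviated CC, describes this dependence: given the selection, the estimator is asymptotically a normal vector truncated by quadratic inequalities. CC state it for nested models, general sets of submodels and misspecified models, in their Propositions 1, 2 and 4. Numbering and formulae here refer to their open-access manuscript.

We give one proof for the three settings. The selected model and its estimator jointly maximize the penalized likelihood, so they do at least as well as the pair maximizing its quadratic approximation. After completing the square, this comparison bounds the sum of two nonnegative terms, one measuring the error in the estimator and the other the error in the model. Both must therefore vanish in the limit.

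Earlier derivations mostly proceed model by model. CC combine joint asymptotic normality of all candidate estimators, obtained through Vuong (1989) and Pollak (1972), with expansions of the maximized likelihoods and a limit theorem of Woodroofe (1982). Pötscher (1991) found conditional limits after sequential testing. Hjort & Claeskens (2003) expressed every submodel estimator and every criterion value through one normal vector; see also Claeskens & Hjort (2026). Germain & Roueff (2010) treated the criterion as a single penalized contrast, as we do, and applied general limit theorems for penalized M-estimators that rest on an argmin theorem. For quadratic selection events in normal linear models, see Loftus & Taylor (2015) and Rügamer & Greven (2018).

The devices used below are known. Comparing an estimator with a Newton step is classical for one model (Pollard, 1984, Ch. VII; van der Vaart, 1998, proof of Th. 5.23), and Hjort & Pollard (1993) avoid a preliminary rate of convergence through convexity. Comparisons of penalized criteria across models underlie oracle inequalities (Birgé & Massart, 2001). Uniformity is obtained by arguing along sequences of distributions, as in Tibshirani et al. (2018). Our contribution is to obtain the whole conditional limit from one such comparison. No likelihood equation is solved and no unselected estimator is expanded. We need no preliminary rate, likelihood ratio limit theorem, argmin theorem or convexity.

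Sections 2 and 3 state the pointwise results, for regular likelihoods with a correct model among the candidates. Section 4 states the uniform result, which needs two conditions that CC do not list. Section 5 shows that the square roots matter and that neither added condition can be omitted. The Appendix contains the assumptions and complete proofs.

## 2 Post-AIC limits in nested models

### 2.1 The selection rule

Let $\ell_n$ be a log-likelihood on $\Omega\subseteq\mathbb R^d$, with $d=a+K$ fixed, true value $\vartheta$ and information matrix $J$. A model is a set $M\subseteq\{1,\ldots,d\}$ of free coordinates, the others being zero. It is *correct* if it contains every $j$ with $\vartheta_j\ne0$. We write $v_M$, $J_{MN}$ and $J_M=J_{MM}$ for subvectors and submatrices. Inequalities between vectors are componentwise.

Let $\hat\theta(M)$ be the maximum likelihood estimator in $M$, padded with zeros. The selected model $\hat M$ maximizes $\ell_n\{\hat\theta(M)\}-|M|$ over a candidate set $\mathcal M$, with ties resolved by a fixed ordering. Throughout, maximizers are taken to exist and to be measurable. We study

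$$
F_{n,M}(t)=P\big[n^{1/2}\{\hat\theta(M)-\vartheta\}\le t\mid \hat M=M\big],\qquad t\in\mathbb R^d,
$$

and put $\mathcal T_M=\{t:t_j\ge0\text{ for all }j\notin M\}$.

### 2.2 Distributional result

Let the candidates be $M_j=\{1,\ldots,a+j\}$ for $j=0,\ldots,K$, and let $M_{p_0}$ be the smallest correct one. Write $J=R^\top R$ with $R$ upper triangular, and let $R_j$ be the leading block of $R$ of order $a+j$.

**Proposition 1.** *Assume A1–A4, let $p_0\le p\le K$, and let $Z\sim N_d(0,I)$. For every $t$,*

$$
\lim_{n\to\infty}F_{n,M_p}(t)=P\Big\{R_p^{-1}Z_{M_p}\le t_{M_p}\ \Big|\ \sum_{i=j}^p(Z_{a+i}^2-2)>0,\ j=p_0+1,\ldots,p\Big\}\,I(t\in\mathcal T_{M_p}).
$$

This is Proposition 1 of CC, with their unspecified root $J_p^{-1/2}$ identified as $R_p^{-1}$.

## 3 Post-AIC limits in general models

### 3.1 The selection region

Suppose that each model $N$ in a finite family carries a positive definite matrix $Q_N$ of order $|N|$, and write $\|h\|_N^2=h^\top Q_Nh$. Let $w=(w_N)$ stack one vector $w_N\in\mathbb R^{|N|}$ for each model. For a given model $M$, define

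$$
c_N(w)=\|w_N\|_N^2-2|N|,\qquad g(w)=c_M(w)-\max_{N\ne M}c_N(w),\qquad \mathcal A_M=\{w:g(w)\ge0\},\tag{1}
$$

with $g\equiv1$ if $M$ has no competitor. We call the selection region $\mathcal A_M$ *nondegenerate* for a random vector $W$ if

$$
P\{g(W)=0\}=0<P\{g(W)\ge0\}.\tag{2}
$$

### 3.2 Distributional result

Let $\mathcal M$ be any set of submodels, and let $\mathcal M_O$ consist of its correct members. Apply (1) to $\mathcal M_O$ with $Q_N=J_N$. With $S\sim N_d(0,J)$, put $W_N=J_N^{-1}S_N$. The stacked vector $W$ is $N(0,\Sigma)$, where $\Sigma$ has blocks $J_N^{-1}J_{NL}J_L^{-1}$.

**Proposition 2.** *Assume A1–A4 and $\mathcal M_O\ne\emptyset$. Then $P(\hat M\in\mathcal M_O)\to1$. For each $M\in\mathcal M_O$, $P(\hat M=M)\to P(W\in\mathcal A_M)>0$ and, for every $t$,*

$$
\lim_{n\to\infty}F_{n,M}(t)=P(W_M\le t_M\mid W\in\mathcal A_M)\,I(t\in\mathcal T_M).\tag{3}
$$

*The conditional probability in (3) has the following forms.*

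*(i) If $J$ is diagonal, then with $Z\sim N_d(0,I)$ it equals*

$$
P\Big\{J_M^{-1/2}Z_M\le t_M\ \Big|\ \sum_{j\in M}(Z_j^2-2)>\sum_{j\in N}(Z_j^2-2),\ N\in\mathcal M_O\setminus\{M\}\Big\}.
$$

*(ii) In general, list $M$ first. There is a square matrix $B$ with $BB^\top=\Sigma$ and first block row $(J_M^{-1/2},0)$. If $Z$ is standard normal and partitioned like $W$, the probability equals $P(J_M^{-1/2}Z_M\le t_M\mid BZ\in\mathcal A_M)$.*

These are the two parts of Proposition 2 of CC. In (i), we read their orthogonality assumption A5 as diagonality of $J$, the meaning they give it in linear regression. Taken literally, it cannot hold for two correct models that share a parameter. In (ii), $BZ\in\mathcal A_M$ is their region (4), with the left and right factors $\Sigma^{1/2}$ read as $B^\top$ and $B$.

## 4 Uniform limits when the models are misspecified

### 4.1 Limiting distribution of the selected estimator

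Let $Y_{n1},\ldots,Y_{nn}$ be independent, with joint law $G$ in a class $\mathcal G_n$. Each model $N$ in a fixed finite list now has its own parameter space $\Theta_N\subseteq\mathbb R^{|N|}$, log-likelihood $\ell_{n,N}(\theta)=\sum_i\log f_{N,i}(Y_{ni};\theta)$ and estimator $\hat\theta(N)$. The models need not be submodels of a common one. The pseudo-true value $\vartheta_N^*$ maximizes $E_G\ell_{n,N}$. Put

$$
Q_N=-n^{-1}E_G\nabla^2\ell_{n,N}(\vartheta_N^*),\qquad
\Sigma_{NL}=n^{-1}Q_N^{-1}\operatorname{cov}_G\{\nabla\ell_{n,N}(\vartheta_N^*),\nabla\ell_{n,L}(\vartheta_L^*)\}Q_L^{-1}.
$$

Fix a model $M$ with $|M|\ge1$, define $\mathcal A_M$ by (1), and let $W\sim N(0,\Sigma)$. These objects depend on $n$ and $G$, and $\Sigma$ may be singular.

**Proposition 3.** *Under B1–B4,*

$$
\sup_{G\in\mathcal G_n}\ \sup_{t\in\mathbb R^{|M|}}\Big|P_G\big[n^{1/2}\{\hat\theta(M)-\vartheta_M^*\}\le t\mid\hat M=M\big]-P(W_M\le t\mid W\in\mathcal A_M)\Big|\to0.\tag{4}
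$$

*Condition B4 holds automatically if the candidates are distinct coordinate submodels of one model, all containing its pseudo-true value, and the eigenvalues of that model's expected negative Hessian and score covariance, both divided by $n$, stay in a fixed compact subset of $(0,\infty)$.*

Statement (4) is the conclusion of Proposition 4 of CC. Their region (11) is $\{z:\Sigma^{1/2}z\in\mathcal A_M\}$, because the terms involving their smallest model cancel.

Conditions B1 and B2 are their similarity and Lindeberg conditions, the latter in its usual form. Conditions B3 and B4 are additions. The first justifies Taylor expansions that their proof uses, and the second justifies passing to the limit in a conditional probability.

### 4.2 Confidence regions

**Corollary 1.** *Assume B1–B4. Let $q_\alpha$ be the $1-\alpha$ quantile of $W_M^\top\Sigma_{MM}^{-1}W_M$ given $W\in\mathcal A_M$. Conditionally on $\hat M=M$, the probability that*

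$$
\big\{\theta:\ n\{\hat\theta(M)-\theta\}^\top\Sigma_{MM}^{-1}\{\hat\theta(M)-\theta\}\le q_\alpha\big\}
$$

*contains $\vartheta_M^*$ tends to $1-\alpha$, uniformly in $G\in\mathcal G_n$ and $\alpha\in(0,1)$.*

Like Proposition 5 of CC, this region uses the population matrices.

## 5 Examples

The examples explain the differences from the printed statements. They are not used in the proofs.

### 5.1 Symmetric square roots give the wrong limit

Take $a=K=1$, $p_0=0$, $M=\{1,2\}$ and a nondiagonal $J$. By Proposition 1, the second coordinate of the limit is $Z_2/R_{22}$ given $Z_2^2>2$, which has no mass near zero. With the symmetric root, the second coordinate of $J^{-1/2}Z$ contains a nonzero multiple of the unconstrained $Z_1$. Its conditional density is then positive everywhere.

Formula (5) of CC fails with symmetric roots in the same example. List $\{1\}$ before $M$, and let $e_1=(1,0)^\top$. Then $\Sigma$ has the null vector $u=(1,-e_1^\top J/J_{11})^\top$, so the component of $Z$ along $u$ is unconstrained. It enters the second coordinate of $J^{-1/2}Z_M$ through a nonzero multiple of $(J^{1/2})_{21}\ne0$. Again the density is positive everywhere.

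### 5.2 The uniform statement needs further conditions

Use working densities $N_2(\mu,I)$, with $\mu=0$ in $M_0$, $\mu=(\theta,0)^\top$ in $M_1$ and $\mu=(\theta,\theta^2)^\top$ in $M_2$, where $|\theta|\le1$. Let the observations in each row be independent and identically distributed with mean zero.

Both pseudo-true values are zero, similarity holds, and $M_0$ is nested in the other models. Moreover $Q_{M_1}=Q_{M_2}=1$, and both individual scores equal the first coordinate $Y_{i1}$. In each case below all models are misspecified, and B1, B2 and the printed hypotheses of CC hold.

*Ties.* Use all three models, with normal data having unit variances and correlation in $(0,1)$. The law of $X=n^{1/2}\bar Y$ does not depend on $n$. With $h=n^{1/2}\theta$, twice the log-likelihood ratio against $M_0$ is $2hX_1-h^2$ in $M_1$. In $M_2$ it has the extra term $2n^{-1/2}h^2X_2-n^{-1}h^4$.

For fixed $X$ with $X_1X_2\ne0$, both maximizers tend to $X_1$, and at both the extra term eventually has the sign of $X_2$. Thus in the limit $M_1$ is selected when $X_1^2>2$ and $X_2<0$. For $M=M_1$ and $t=0$, the first probability in (4) tends to

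$$
P(X_1\le0\mid X_1^2>2,\ X_2<0)>1/2,
$$

while the second equals $1/2$. Here B3 holds and B4 fails.

*Rare selection.* Use $M_0$ and $M_1$. Let $Y_{i1}=n^{-1/2}(E_i-1)$ with $E_i$ standard exponential, and let $Y_{i2}$ be an independent standard normal variable. Selection of $M_1$ has positive probability for $n\ge3$ and requires $n\bar Y_1^2\ge2$. Since $n^{1/2}\bar Y_1\ge-1$, it forces $\hat\theta(M_1)>0$. At $t=0$ the two probabilities in (4) are $0$ and $1/2$. Again B3 holds and B4 fails, although there are no ties.

*Inconsistency.* Use $M_0$ and $M_2$, with independent $Y_{i1}\sim N(0,1)$ and $Y_{i2}\sim N(0,n)$. The log-likelihood ratio divided by $n$ is

$$
\theta\bar Y_1+\theta^2(\bar Y_2-1/2)-\theta^4/2,
$$

where $\bar Y_1=o_P(1)$ and $\bar Y_2\sim N(0,1)$. On $\{\bar Y_2>1\}$, outside an event of vanishing probability, $M_2$ is selected and $|\hat\theta(M_2)|>1/2$. The conditional laws of $n^{1/2}\hat\theta(M_2)$ are not tight, whereas the approximating law in (4) is fixed. Here B4 holds and B3 fails.

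## 6 Discussion

The three propositions rest on inequality (6) below. Nested and orthogonal models differ from the general case only in the coordinates used to write the limit. Misspecification changes only the covariance of the scores. Lemma 1 and its proof remain valid with any fixed penalties in place of $|N|$.

Propositions 1 and 2 are pointwise in $\vartheta$, as are the originals; see Leeb & Pötscher (2003) for the obstacles to uniformity. We make no claim about the separate coverage statement in Proposition 3 of CC, or about quantiles computed from estimated matrices.

## Appendix

### Assumptions

For Sections 2 and 3 we assume the following.

**A1.** For each $\epsilon>0$, $\sup_{|\theta-\vartheta|>\epsilon}\{\ell_n(\theta)-\ell_n(\vartheta)\}\to-\infty$ in probability.

**A2.** For large $n$, $\ell_n$ is twice continuously differentiable on a fixed ball in $\Omega$ centred at $\vartheta$.

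**A3.** Uniformly on some ball centred at $\vartheta$, $-n^{-1}\nabla^2\ell_n(\theta)$ converges in probability to a nonrandom, continuous, positive definite matrix $Q(\theta)$.

**A4.** $n^{-1/2}\nabla\ell_n(\vartheta)\to N_d(0,J)$ in distribution, where $J=Q(\vartheta)$.

These are A1–A4 of CC, with the information identity that they state for correct models. Their A3 is printed with a trace in place of a norm, and their A4 with $n^{1/2}$ in place of $n^{-1/2}$. We treat both as misprints.

For Section 4, conditions B1–B3 are to hold along every sequence $G_n\in\mathcal G_n$.

**B1.** The value $\ell_{n,N}(\vartheta_N^*)$ is the same for all $N$.

**B2.** Each total score $\nabla\ell_{n,N}(\vartheta_N^*)$ has mean zero. If $s_{ni}$ stacks the centred scores of observation $i$ over the models, then $n^{-1}\sum_iE\{s_{ni,k}^2I(|s_{ni,k}|>\epsilon n^{1/2})\}\to0$ for each coordinate $k$ and each $\epsilon>0$.

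**B3.** For each $N$, $\hat\theta(N)-\vartheta_N^*\to0$ in probability, and condition (c) of Lemma 1 holds with centre $\vartheta_N^*$ and the matrix $Q_N$ of Section 4.

**B4.** The pairs $\{(Q_N)_N,\Sigma\}$ stay in a fixed compact set. At each point of this set, $\Sigma$ is a covariance matrix, $\Sigma_{MM}$ and all $Q_N$ are positive definite, and (2) holds for $W\sim N(0,\Sigma)$.

The Lindeberg condition of CC is printed with a truncation level of order $n$; B2 has the usual order $n^{1/2}$.

Besides Taylor's formula and the basic properties of weak convergence, we use the fact that a nonzero polynomial has a Lebesgue-null zero set. Section 4 also uses two textbook results (van der Vaart, 1998, Prop. 2.27 and Lemma 2.11).

*Lindeberg–Feller theorem.* If centred vectors $x_{ni}$ are independent within rows, $\sum_i\operatorname{cov}(x_{ni})\to V$, and $\sum_iE\{|x_{ni}|^2I(|x_{ni}|>\epsilon)\}\to0$ for all $\epsilon>0$, then $\sum_ix_{ni}\to N(0,V)$ in distribution.

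*Pólya's theorem.* If laws on $\mathbb R^k$ converge weakly to a law with a continuous distribution function, their distribution functions converge uniformly.

### The comparison

For each $N$ in a fixed finite family, let $\ell_{n,N}$ be a random function on $\Theta_N\subseteq\mathbb R^{|N|}$, let $\vartheta_{n,N}$ be a nonrandom point, and let $Q_N$ be a fixed positive definite matrix. Let $(\hat M,\hat\theta)$ maximize $\ell_{n,N}(\theta)-|N|$ over all pairs $(N,\theta)$. Put

$$
H_n=n^{1/2}(\hat\theta-\vartheta_{n,\hat M}),\qquad W_{n,N}=n^{-1/2}Q_N^{-1}\nabla\ell_{n,N}(\vartheta_{n,N}).
$$

**Lemma 1.** *Fix $M$ and suppose that*

*(a) $\ell_{n,N}(\vartheta_{n,N})$ is the same for all $N$;*

*(b) $|\hat\theta-\vartheta_{n,\hat M}|\to0$ in probability;*

*(c) for large $n$, each $\ell_{n,N}$ is twice continuously differentiable on a ball in $\Theta_N$ of fixed radius about $\vartheta_{n,N}$, and for every $\epsilon_n\to0$,*

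$$
\sup_{|\theta-\vartheta_{n,N}|\le\epsilon_n}\|n^{-1}\nabla^2\ell_{n,N}(\theta)+Q_N\|\to0\quad\text{in probability;}
$$

*(d) $W_n=(W_{n,N})$ converges in distribution to a vector $W$ satisfying (2).*

*Then $P(\hat M=M)\to P(W\in\mathcal A_M)$, and the law of $H_n$ given $\hat M=M$ converges weakly to that of $W_M$ given $W\in\mathcal A_M$.*

*Proof.* By (b) and (d), there are constants $\epsilon_n\to0$ such that $|H_n|$ and $|W_n|$ are at most $n^{1/2}\epsilon_n$ with probability tending to one. We work on this event. For $|h|\le n^{1/2}\epsilon_n$, Taylor's formula and completion of the square give

$$
2\{\ell_{n,N}(\vartheta_{n,N}+n^{-1/2}h)-\ell_{n,N}(\vartheta_{n,N})-|N|\}=c_N(W_n)-\|h-W_{n,N}\|_N^2+r_{n,N}(h).\tag{5}
$$

By (c), $|r_{n,N}(h)|\le\delta_n\|h\|_N^2$, where $\delta_n=o_P(1)$ depends on neither $h$ nor $N$.

Let $L$ maximize $c_N(W_n)$ over $N$, and put $\rho_n=\max_N\|W_{n,N}\|_N^2=O_P(1)$. By (a), the left side of (5) is at least as large at $(\hat M,H_n)$ as at $(L,W_{n,L})$. Therefore

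$$
\begin{aligned}
D_n&:=\|H_n-W_{n,\hat M}\|_{\hat M}^2+\{c_L(W_n)-c_{\hat M}(W_n)\}\\
&\le\delta_n\big(\|H_n\|_{\hat M}^2+\|W_{n,L}\|_L^2\big)\le\delta_n(2D_n+3\rho_n).
\end{aligned}\tag{6}
$$

The last step uses $\|H_n\|_{\hat M}^2\le2D_n+2\rho_n$, which holds because both terms of $D_n$ are nonnegative. When $\delta_n\le1/4$, (6) gives $D_n\le6\delta_n\rho_n$. Hence $D_n=o_P(1)$.

The second term of $D_n$ determines the model. If $\hat M=M$ then $g(W_n)\ge-D_n$, and otherwise $g(W_n)\le D_n$. So the events $\{\hat M=M\}$ and $\{g(W_n)\ge0\}$ can differ only when $|g(W_n)|\le D_n$. By (d), this has probability tending to zero.

The first term of $D_n$ determines the estimator. For bounded Lipschitz $f$, it now gives

$$
E\{f(H_n)I(\hat M=M)\}=E\big[f(W_{n,M})I\{g(W_n)\ge0\}\big]+o(1)\to E\big[f(W_M)I\{g(W)\ge0\}\big],
$$

since by (2) the bounded function $w\mapsto f(w_M)I\{g(w)\ge0\}$ is almost surely continuous at $W$. Divide by the same relation with $f=1$. ∎

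For coordinate submodels, one test point gives both parts of (2).

**Lemma 2.** *Let $Q$ be positive definite of order $d$, and let $S$ be a nonsingular normal vector in $\mathbb R^d$. For any family of distinct subsets $N$ of $\{1,\ldots,d\}$, take the submatrices $Q_N$ and put $W_N=Q_N^{-1}S_N$. Then (2) holds for every $M$ in the family.*

*Proof.* When $S=Qv$, completing the square gives $c_N(W)=v^\top Qv-b_N(v)$, where

$$
b_N(v)=2|N|+\min_{h:\ h_j=0\ (j\notin N)}(v-h)^\top Q(v-h)
$$

is a polynomial in $v$. Let $v_j=\tau$ for $j\in M$ and $v_j=0$ otherwise, where $\lambda_{\min}(Q)\tau^2>2d$. Then $b_M(v)=2|M|$. If $N\supsetneq M$, then $b_N(v)=2|N|>2|M|$. If $N\not\supseteq M$, then $b_N(v)\ge\lambda_{\min}(Q)\tau^2>2|M|$.

Thus $M$ wins strictly in a neighbourhood of $v$, and no difference $b_M-b_N$ with $N\ne M$ is the zero polynomial. Since $Q^{-1}S$ has an everywhere positive density, (2) follows. ∎

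### Proofs of the propositions

*Proof of Proposition 2.* Comparison with the point $\vartheta$ in any correct candidate gives $\ell_n\{\hat\theta(\hat M)\}\ge\ell_n(\vartheta)-d$. By A1, $\hat\theta(\hat M)\to\vartheta$ in probability. With probability tending to one, this estimator is then nonzero wherever $\vartheta$ is, so $\hat M\in\mathcal M_O$. On that event, selection from $\mathcal M$ agrees with selection from $\mathcal M_O$.

Apply Lemma 1 to $\mathcal M_O$, using the restrictions of $\ell_n$, centres $\vartheta_N$ and matrices $Q_N=J_N$. Condition (a) holds with common value $\ell_n(\vartheta)$, and (b) was just shown. Condition (c) follows from A2, A3 and continuity of $Q(\cdot)$ at $\vartheta$. Condition (d) follows from A4 and Lemma 2.

The limiting selection probability is positive, so the exceptional event does not affect the conditional limit. This limit has a density, so the distribution functions converge everywhere. The coordinates of $\hat\theta(M)-\vartheta$ outside $M$ are zero, which gives the indicator in (3).

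For (i), put $Z_j=S_j/J_{jj}^{1/2}$. Then $W_N=J_N^{-1/2}Z_N$ and $c_N(W)=\sum_{j\in N}(Z_j^2-2)$, and ties have probability zero.

For (ii), partition $\Sigma$ with $\Sigma_{11}=J_M^{-1}$ and take

$$
B=\begin{pmatrix}J_M^{-1/2}&0\\ \Sigma_{21}J_M^{1/2}&(\Sigma_{22}-\Sigma_{21}J_M\Sigma_{12})^{1/2}\end{pmatrix},
$$

with symmetric roots inside the blocks. Then $BB^\top=\Sigma$, so $BZ$ has the law of $W$. ∎

*Proof of Proposition 1.* In (3), write $S=R^\top Z$. Triangularity gives $J_{M_j}=R_j^\top R_j$ and $S_{M_j}=R_j^\top Z_{M_j}$. Hence

$$
W_{M_j}=R_j^{-1}Z_{M_j},\qquad c_{M_j}(W)=\sum_{i\le a+j}(Z_i^2-2).
$$

Up to a null set, the comparisons of $M_p$ with smaller correct models are the stated constraints. Those with larger models involve only $Z_i$ for $i>a+p$. They are independent of $Z_{M_p}$ and cancel from the conditional probability. ∎

*Proof of Proposition 3 and Corollary 1.* Suppose (4) fails. Along a subsequence, choose laws $G_n$ for which the supremum over $t$ stays above a positive constant, or for which $P_{G_n}(\hat M=M)=0$. By B4, pass to a further subsequence along which the matrices converge, say $Q_{n,N}\to Q_N$ and $\Sigma_n\to\Sigma$. Define $W_n$, $W$ and $g$ using the limiting matrices.

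For $s\in\mathbb R^m$, considering the largest coordinate shows that

$$
|s|^2I(|s|>x)\le m\sum_ks_k^2I(|s_k|>xm^{-1/2}).
$$

So B2 and the Lindeberg–Feller theorem give $W_n\to W\sim N(0,\Sigma)$ in distribution. Conditions B1, B3 and B4 supply the other hypotheses of Lemma 1. Hence $P_{G_n}(\hat M=M)$ has a positive limit, and the first conditional law in (4) converges to that of $W_M$ given $g(W)\ge0$.

Let $W_n'\sim N(0,\Sigma_n)$, and let $g_n$ be (1) computed with the $Q_{n,N}$. The function in (1) is jointly continuous in the matrices and in $w$, so $\{W_n',g_n(W_n')\}\to\{W,g(W)\}$ in distribution. By (2), the second conditional law in (4) has the same limit as the first. This limit has a density because $\Sigma_{MM}$ is positive definite. Pólya's theorem now contradicts the choice of $G_n$.

Along any such convergent subsequence, the images of the two conditional laws under $h\mapsto h^\top\Sigma_{n,MM}^{-1}h$ also have a common limit with a continuous distribution function. The same contradiction argument proves the analogue of (4) for this quadratic form. Evaluating it at $q_\alpha$ gives Corollary 1.

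Finally, in the submodel case, $\{(Q_N)_N,\Sigma\}$ is a continuous function of the two full-model matrices. The pairs of matrices obeying the eigenvalue bounds form a compact set, so its image is compact. At each point of the image, $\Sigma_{MM}$ and all $Q_N$ are positive definite, and Lemma 2 gives (2). This is B4. ∎
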